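# "I offer, you decline": Asymptotically optimal human-algorithm bandits with private data

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm repeatedly shows a menu of arms to a human, who pulls one. Both are learning, and each may hold private information. We determine the optimal leading term of their joint regret on a fixed instance as a known horizon $T$ grows. Rewards come from a sub-Gaussian one-parameter exponential family, the menu size may vary, and the two sources of private information are independent given the instance. The human is a black box, assumed to have logarithmic regret and learning curves that do not depend on the menus. We optimize over algorithms that have subpolynomial regret with every low-regret human.

The answer is that the horizon factorizes. For each suboptimal arm, the optimal number of pulls is the infimum, over $T_H\cdot T_A=T$, of the human's solo count at time $T_H$ plus the algorithm's optimal solo count at horizon $T_A$, up to $o(\ln T)$. One algorithm attains this with menus of at most two arms, by treating the human's refusals as evidence. With Gaussian rewards and a human who uses Thompson sampling, or UCB with a known and large enough coefficient, it matches an optimal learner who holds both private data sets.

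## 1 Introduction

We begin with an example.

> Maya has driven in her city for years, and has just installed a navigation app with traffic records of its own. She cannot read the records, and the app cannot read her memory. Neither knows enough to rule out the river road, so either one alone would eventually waste some mornings testing it. Their combined knowledge would rule it out. But all the app can do is offer routes, and Maya picks among them by her own habits. How many of those mornings can they save?

The paper *"I pick you choose"* [IPYC] proposed this style of bandit problem. It bounded the regret of a UCB algorithm that shows its top $k$ arms to a UCB human with the same data. Its experiments never showed *complementarity*, meaning a team that strictly beats both of its members. It asked whether this failure is inherent, whether another algorithm could do better across many models of the human, and what happens when the two hold different historical data.

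We answer these questions, asymptotically and for menus of varying size, with one formula. Let $N_i^H(t)$ be the number of times the human alone pulls a suboptimal arm $i$ by time $t$. Let $N_i^A(t)$ be the count for an optimal algorithm alone with horizon $t$. Under the assumptions of Section 3, the optimal team count is

$$\inf_{T_H\cdot T_A=T}\big[N_i^H(T_H)+N_i^A(T_A)\big]+o(\ln T).$$

Here is the reason. Discarding an arm takes evidence worth a likelihood ratio of about $T$. A low-regret human declines the best arm $r$ times with probability at most about $1/r$. So $T_H$ refusals are worth a factor $T_H$, whatever her reasons, and the algorithm needs to supply only $T/T_H$. The difficulty is that her refusals partly reflect rewards that the algorithm also saw, and these must not be counted twice. We give a statistic that does this accounting, and prove that no more can be safely extracted.

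Section 2 reviews earlier work and Section 3 sets up the model. Section 4 proves the matching lower and upper bounds. Section 5 evaluates them for UCB and Thompson sampling humans with Gaussian rewards. There the team can have regret $o(\ln T)$ while each member alone, and every top-$k$ UCB team, has regret $\Omega(\ln T)$. Section 6 discusses limitations.

## 2 Related work

### Multi-armed bandits

Lai & Robbins (1985) found the optimal asymptotic regret of a single learner. Our lower bound extends their change of measure by changing the human along with the rewards. Bandits with historical samples are studied by Shivaswamy & Joachims (2012) and Cheung & Lyu (2024), who let the learner read the samples.

It is known that a learner's behavior leaks information. Jung et al. (2020) show that a free rider can obtain constant regret by watching another learner, whose exploration it does not pay for. Our team pays for every pull. Guo et al. (2022) estimate reward gaps from the exploration schedule of a demonstrator running a known algorithm; see also Petriconi et al. (2026). In economics, Gul & Lundholm (1995) show how delay reveals private information.

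We borrow several tools. Our statistic is the Shiryaev–Roberts recursion (Shiryaev, 1963; Roberts, 1966), with refusals in place of clock ticks. The plan of estimating, testing, and falling back on UCB follows Lattimore & Szepesvári (2017) and Dong & Ma (2023). The link between the UCB coefficient and polynomial regret tails appears in Audibert et al. (2009) and Fan & Glynn (2021). Our treatment of Thompson sampling adapts Agrawal & Goyal (2013).

### Human-algorithm collaboration

We use complementarity in the sense of Bansal et al. (2021). Donahue et al. (2024) prove that top-$k$ lists can achieve it in a one-shot ranking model. Straitouri et al. (2025) observe it experimentally in a sequential task with menus of varying size.

Among online models, Chan et al. (2019) study an assistant that does not see rewards. Bordt & von Luxburg (2022) give worst-case bounds for players with private contexts. Ananthakrishnan et al. (2026) design learning rules for both players in assistance games. We do not get to design the human, and we seek the exact instance-dependent regret. To our knowledge, neither the formula above nor the attainment of the pooled-data bound through menus has appeared before.

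## 3 Model and assumptions

### 3.1 Model

Rewards come from a one-parameter natural exponential family $\{f_m\}$, indexed by the mean $m$ in an open interval $\mathcal M$. Every member is 1-sub-Gaussian. Unit-variance Gaussians and Bernoulli distributions are examples.

An instance $\mu\in\mathcal M^N$ has a unique best arm, which the analysis calls arm 0. For $i\ne0$ let $\Delta_i=\mu_0-\mu_i$ and $\kappa_i=\mathrm{KL}(f_{\mu_i},f_{\mu_0})$. The horizon $T$ is known, and $L=\ln T$. Limits are taken as $T\to\infty$ with the instance fixed, and "w.h.p." means with probability tending to one.

In round $t$ the algorithm shows a nonempty menu $S_t$, the human pulls some $I_t\in S_t$, and both see the reward. She *refuses* arm $i$ if $i\in S_t$ and $I_t\ne i$. Let $n_{i,t}$ and $D_{i,t}$ count the pulls and refusals of arm $i$ through round $t$. The regret is

$$R_T=\sum_{i\ne0}\Delta_i\,\mathbb E[n_{i,T}].$$

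Unlike [IPYC], we let $|S_t|$ vary. With two arms, any fixed size would hand every decision to the same member.

We will often use one concentration fact. Log-likelihood ratios are affine in the reward. So by the sub-Gaussian maximal inequality, their partial sums over $O(L)$ samples all lie within $\epsilon L$ of their means, except with probability $T^{-\Omega(1)}$.

### 3.2 Algorithm and human behavior

The algorithm holds $\lfloor c_iL\rfloor$ private samples of arm $i$, for constants $c_i\ge0$. This is the scale at which data changes the leading term of regret. Its learning curve is

$$\varphi_i^A(s)=(s/\kappa_i-c_i)_+,\qquad s\in\mathbb R.$$

Thus $\varphi_i^A(s)L$ is the Lai–Robbins sample requirement at horizon $T^s$, less the samples already held.

A human is, for each $T$, a randomized rule that maps the public history and the current menu to a choice. We allow any rule to be paired with any instance, which models arbitrary private knowledge. On a given instance, her randomness, including any private data, is independent of the algorithm's samples and of future rewards.

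The algorithm's only information about her rule is a number $p\ge1$. The basic case is $p=1$, and larger $p$ is a stronger promise of reliability.

**Definition 1.** A human is *$p$-competent* on $\mu$ if $B_T:=\sup\mathbb E[D_{0,T}^p]\le T^{o(1)}$, where the supremum is over all policies for choosing menus. An algorithm is *$p$-safe* if $R_T\le T^{o(1)}$ for every instance and every human who is $p$-competent on it.

For $p=1$, competence says that she has subpolynomial regret on the rounds when the best arm is offered. Safety is the analogue of Lai and Robbins's uniformly good policies. To state an exact constant, we also need her to have learning curves.

**Definition 2.** A human is *$p$-regular* on $\mu$, with curves $\varphi_i^H:[0,1]\to[0,\infty)$ satisfying $\varphi_i^H(0)=0$, if the following hold uniformly over menu policies, for each $i\neq0$, $s\in(0,1]$ and $\epsilon>0$.

- **(C1)** $\mathbb E[(D_{0,T}-CL)_+^p]=o(L^p)$ for some constant $C$.
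- **(C2)** W.h.p., at most $(\varphi_i^H(s)+\epsilon)L$ rounds $t\le T^s$ have $0\in S_t$ and $I_t=i$.
- **(C3)** W.h.p., she refuses $i$ at most $T^s/2$ times while $n_{i,t}<(\varphi_i^H(s)-\epsilon)L$.

If she is always shown every arm, (C2) and (C3) say that she pulls arm $i$ about $\varphi_i^H(s)L$ times by round $T^s$. Condition (C1) gives $B_T=O(L^p)$, and also

$$\mathbb E[D_{0,T}\mathbf 1_F]=o(L)\quad\text{whenever }P(F)\to0.\tag{1}$$

Her solo regret is therefore $L\sum_i\Delta_i\varphi_i^H(1)+o(L)$. Section 5 verifies regularity for standard rules.

## 4 Theoretical analysis

For $i\neq 0$, define

$$\boxed{\;\psi_i=\inf_{0\le s\le1}\big[\varphi_i^H(s)+\varphi_i^A(1-ps)\big].\;}$$

We show that $\sum_i\Delta_i\psi_i$ is the optimal coefficient of $\ln T$. For $p=1$ and $T_H=T^s$, this is the formula of the introduction.

We start with the lower bound. Fix $i\ne0$ and $\delta>0$ with $\mu_0+\delta\in\mathcal M$. Let $\Lambda_t$ be the product of $f_{\mu_0+\delta}(x)/f_{\mu_i}(x)$ over the public rewards $x$ of arm $i$ through round $t$. Let $\Gamma$ be the same product over the algorithm's private samples of arm $i$. Put

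$$Z=\max\{D_{i,t}^p\Lambda_t:\ i\text{ is refused in round }t\},$$

with $Z=0$ if there is no refusal. This measures how far her refusals go beyond what the public rewards justify. Lemma 1, proved in the Appendix, limits the credit that a safe algorithm can give her.

**Lemma 1.** *For every $p$-safe algorithm, every human, and all constants $K\ge0$ and $\epsilon>0$,*

$$P\big(Z\le T^K,\ \ \Gamma\Lambda_T\ge T^{K-1+\epsilon},\ \ n_{i,T}\le T/2\big)\to0.$$

**Theorem 1.** *Suppose the human is $p$-regular on $\mu$. For every $p$-safe algorithm, with menus of any sizes, every $i\ne0$ and every $y<\psi_i$, we have $P(n_{i,T}\le yL)\to0$. Hence*

$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\sum_{i\ne0}\Delta_i\psi_i.$$

*Proof.* We may assume $y\ge0$, and we drop the subscript $i$ from constants and curves. Taking $s=0$ gives $0<\psi\le\varphi^A(1)$, so

$$K_0:=1-(c+\psi)\kappa\ge0.$$

Let $\kappa'=\mathrm{KL}(f_{\mu_i},f_{\mu_0+\delta})\ge\kappa$. For small $\delta$ we can choose $K$ with $K_0<K<1-(c+y)\kappa'$. Let $\epsilon$ be the reciprocal of a sufficiently large integer.

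W.h.p., the event in (C3) holds for every $s\in\{\epsilon,2\epsilon,\dots,1\}$, and

$$\ln\Gamma\ge-(c\kappa'+\epsilon)L,\qquad|\ln\Lambda_t+n_{i,t}\kappa'|\le\epsilon L\ \text{ for all $t$ with }n_{i,t}\le yL.$$

Assume these events, and suppose $n_{i,T}\le yL$. We show that the event of Lemma 1 occurs, which proves the theorem. Its third condition holds for large $T$. Its second holds because

$$\ln(\Gamma\Lambda_T)\ge-\big((c+y)\kappa'+2\epsilon\big)L\ge(K-1+\epsilon)L.$$

For its first condition, take a round $t$ in which $i$ is refused. Let $s\in[0,1]$ be the largest multiple of $\epsilon$ with $T^s\le D_{i,t}$. Then

$$n_{i,t}\ge(\varphi^H(s)-\epsilon)L.$$

This is trivial if $s=0$, and follows from (C3) otherwise. In particular $\varphi^H(s)\le y+\epsilon<\psi$. The definition of $\psi$ now gives $\varphi^A(1-ps)\ge\psi-\varphi^H(s)>0$, which rearranges to

$$ps-\kappa\varphi^H(s)\le K_0.$$

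Using $\kappa'\ge\kappa$, we obtain

$$\frac{\ln(D_{i,t}^p\Lambda_t)}{L}\le p(s+\epsilon)-\kappa(\varphi^H(s)-\epsilon)+\epsilon\le K_0+(p+\kappa+1)\epsilon\le K.$$

So $Z\le T^K$. $\square$

We now give an algorithm that meets this bound without knowing the human's curves. Let $w=\lceil\sqrt L\rceil$, $M=\lceil L^2\rceil$, $\eta=L^{-1/8}$ and $\Theta=Te^{\sqrt L}$.

To *fall back* means to run UCB from scratch with singleton menus for the remaining rounds. On a fixed 1-sub-Gaussian instance this has expected regret $O(L)$ (Lattimore & Szepesvári, 2020, Theorem 7.1).

> **Algorithm 1** (stopped at round $T$).
>
> **Phase 1.** Show each arm alone $w$ times, obtaining sample means $\tilde\mu_i$. Let the *leader* $\ell$ maximize $\tilde\mu_i$, and set $z=\tilde\mu_\ell-3\eta$. Fall back unless $z\in\mathcal M$ and every $i\ne\ell$ has $\tilde\mu_i\in\mathcal M$ and $\tilde\mu_i<z$.
>
> **Phase 2.** Show $\ell$ alone $M$ times. Fall back if these rewards average less than $z+\eta$.
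>
> **Phase 3.** For each $i\ne\ell$, let $g_i=f_{\tilde\mu_i}/f_z$. Let $E_i$ be the product of $g_i$ over the private samples of arm $i$, and set $W_i=1$. Cycle through the unretired arms $i\ne\ell$, showing $\{\ell,i\}$.
>
> - At her $r$-th refusal of $i$, add $r^p-(r-1)^p$ to $W_i$.
> - When she pulls $i$ and receives $x$, multiply $W_i$ by $g_i(x)$.
> - After either update, retire $i$ if $E_iW_i\ge\Theta$. Fall back if $i$ has been pulled $M$ times in this phase.
>
> Once every $i\ne\ell$ is retired, show $\ell$ alone.

The credit for a refusal is multiplied only by evidence that the human had not seen when she refused: later rewards, and the private samples. This prevents double counting, and gives the following bound (proof in the Appendix).

**Lemma 2.** *For any human, let $Q$ be the event that $\ell\ne0$ and arm 0 is retired. Then*

$$P(Q)\le e^{-L^{7/4}/2}+\frac{1+B_T}{\Theta}.$$

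**Theorem 2.** *Algorithm 1 is $p$-safe, and its regret is $o(T)$ with every human. If the human is $p$-regular on $\mu$, then*

$$\lim_{T\to\infty}\frac{R_T}{\ln T}=\sum_{i\ne0}\Delta_i\psi_i.$$

*Proof.* Let $G$ be the event that $|\tilde\mu_i-\mu_i|\le\eta$ for all $i$. Then $P(G^c)\le2Ne^{-L^{1/4}/2}$. For large $T$, on $G$ we have $\ell=0$, the checks of Phase 1 pass, and $z\in[\mu_0-4\eta,\mu_0-2\eta]$. Given $G$, Phase 2 falls back with probability at most $e^{-L^{7/4}/2}$.

We divide the regret into four parts.

1. Phase 1 costs $O(\sqrt L)$.
2. Falling back costs $O(L)$ times the probability of doing so.
3. Suppose $\ell\ne0$ and $Q$ fails. Throughout Phase 3, arm 0 is shown at least once in every $N$ rounds. Each showing is a refusal or one of at most $M$ pulls. So Phases 2 and 3 last at most $ND_{0,T}+3NM$ rounds. Their expected cost on $\{\ell\ne0\}$ is thus at most a constant times
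$$T\,P(Q)+\mathbb E[D_{0,T}\mathbf 1_{G^c}]+M\,P(G^c).\tag{2}$$
4. If $\ell=0$, Phases 2 and 3 cost $\sum_i\Delta_i\nu_i$, where $\nu_i\le\min(M,D_{0,T})$ counts the pulls of $i$ in Phase 3.

By Lemma 2 the total is $O(L^2+B_T)$, which proves safety. Part 3 is also $O(T\,P(G^c))=o(T)$, whatever the human does, which proves the second claim.

Now let her be $p$-regular. Lemma 2, the bound $B_T=O(L^p)$, and (1) show that (2) is $o(L)$. It remains to control parts 2 and 4.

Fix $i\ne0$, $s\in[0,1]$ and $\gamma>0$, and set

$$n^*=\big\lceil\big(\varphi_i^H(s)+\varphi_i^A(1-ps)+\gamma\big)L\big\rceil.$$

We claim that $\nu_i\le n^*$ w.h.p. Take $\epsilon<\gamma$ sufficiently small, and let $X_1,X_2,\dots$ be the i.i.d. sequence that supplies arm $i$'s rewards in Phase 3. On $G$, the coefficients of the affine function $\ln g_i$ converge uniformly to those of $\ln(f_{\mu_i}/f_{\mu_0})$, whose mean under $f_{\mu_i}$ is $\kappa_i$. So w.h.p. $G$ holds and

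$$\ln E_i\ge(c_i\kappa_i-\epsilon)L,\qquad\max_{n\le n^*}\Big|\sum_{j\le n}\ln g_i(X_j)-n\kappa_i\Big|\le\epsilon L.\tag{3}$$

Assume this, together with the event in (C2) if $s>0$. Suppose that arm $i$ receives an $n^*$-th pull in Phase 3. We show that it is retired immediately.

If $s=0$, the initial value $W_i=1$ has been multiplied by all $n^*$ factors. By (3),

$$\ln(E_iW_i)\ge(1+\gamma\kappa_i-2\epsilon)L>\ln\Theta.$$

If $s>0$, let $n'$ count the Phase 3 pulls of $i$ by round $T^s$. By (C2), $n'\le(\varphi_i^H(s)+\epsilon)L<n^*$. So at round $\lfloor T^s\rfloor$, Phase 3 was still running and $i$ was unretired. Phase 3 began after $O(L^2)$ rounds and showed $i$ at least once in every $N$ rounds. For large $T$, she had therefore refused $i$ at least $T^{s-\epsilon}$ times.

These refusals added at least $T^{p(s-\epsilon)}$ to $W_i$ in total. Each addition was later multiplied by $g_i(X_{j+1})\cdots g_i(X_{n^*})$ for some $j\le n'$. By (3), this product is at least $\exp((n^*-n')\kappa_i-2\epsilon L)$. Hence

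$$\begin{aligned}\frac{\ln(E_iW_i)}{L}&\ge(c_i\kappa_i-\epsilon)+p(s-\epsilon)+\big(\varphi_i^A(1-ps)+\gamma-\epsilon\big)\kappa_i-2\epsilon\\&\ge1+\gamma\kappa_i-(3+p+\kappa_i)\epsilon.\end{aligned}$$

For large $T$ this exceeds $(\ln\Theta)/L=1+L^{-1/2}$, which proves the claim.

Since $n^*<M$ for large $T$, the probability of falling back tends to zero, and part 2 is $o(L)$. By (1), $\mathbb E[\nu_i\mathbf 1_{\ell=0}]\le n^*+o(L)$. Take the infimum over $s$ and $\gamma$ separately for each arm. This gives $\limsup R_T/L\le\sum_i\Delta_i\psi_i$, and Theorem 1 gives the reverse inequality. $\square$

The same arguments recover the benchmark $\sum_i\Delta_i\varphi_i^A(1)$ for a uniformly good algorithm acting alone. With singleton menus $Z=0$, and Lemma 1 with $K=0$ gives the lower bound. To attain it, replace $\{\ell,i\}$ by $\{i\}$ in Algorithm 1. There are then no refusals, so Lemma 2 holds with $0$ in place of $B_T$. The case $s=0$ fails with probability $o(1/L)$, so the bound $\nu_i\le M$ replaces (1).

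Taking $s=0$ and $s=1$ shows that $\psi_i\le\min(\varphi_i^A(1),\varphi_i^H(1))$. We can thus say exactly when collaboration helps.

**Corollary 1.** *With a $p$-regular human, some $p$-safe algorithm has a smaller coefficient of $\ln T$ than both the human alone and the optimal algorithm alone if and only if $\psi_i<\varphi_i^H(1)$ for some $i$ and $\psi_j<\varphi_j^A(1)$ for some $j$.*

## 5 Results for specific humans

In this section rewards are Gaussian with unit variance, so $\kappa_i=\Delta_i^2/2$. The human holds $\lfloor d_jL\rfloor$ private samples of arm $j$, for constants $d_j\ge0$ unknown to the algorithm.

### 5.1 Varying the human's rule

Let $m_j$ and $\hat\mu_j$ be the number and the mean of all samples of arm $j$ that she has seen, private or public. She picks the offered arm with the highest score, where an arm with $m_j=0$ scores $+\infty$. We consider three scores.

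- *UCB*, the rule in [IPYC]: $\hat\mu_j+\alpha_h\sqrt{\ln t/m_j}$.
- *Horizon-tuned UCB*: $\hat\mu_j+\alpha_h\sqrt{\ln T/m_j}$.
- *Thompson sampling*: $\hat\mu_j+\xi_{j,t}/\sqrt{m_j}$, with fresh standard normal draws $\xi_{j,t}$.

**Lemma 3.** *Both UCB humans are $p$-regular on every instance if $\alpha_h\ge\sqrt{2p}$, and the Thompson human is 1-regular. For $s>0$, their curves $\varphi_i^H(s)$ are respectively*

$$\Big(\frac{\alpha_h^2s}{\Delta_i^2}-d_i\Big)_+,\qquad\Big(\frac{\alpha_h^2}{\Delta_i^2}-d_i\Big)_+,\qquad\Big(\frac{2s}{\Delta_i^2}-d_i\Big)_+.$$

The proof is in the Appendix.

**Theorem 3.** *For the UCB human with $\alpha_h\ge\sqrt{2p}$,*

$$\psi_i=\Big(\frac2{\Delta_i^2}-c_i-\frac{2p}{\alpha_h^2}\,d_i\Big)_+.$$

*In particular, if $\alpha_h\ge\sqrt2$ is known, Algorithm 1 with $p=\alpha_h^2/2$ has the same coefficient of $\ln T$ as an optimal learner holding both data sets. The same is true for the Thompson human with $p=1$. For the horizon-tuned human with $\alpha_h\ge\sqrt{2p}$, we have instead $\psi_i=\min(\varphi_i^H(1),\varphi_i^A(1))$.*

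*Proof.* For the UCB human, let $s_0=d_i\Delta_i^2/\alpha_h^2$. The function $\varphi_i^H(s)+\varphi_i^A(1-ps)$ is nonincreasing up to $s_0$. It is nondecreasing afterwards, because $\alpha_h^2/\Delta_i^2\ge p/\kappa_i$. If $s_0\le1$, evaluating at $s_0$ gives the formula. If $s_0>1$, the formula and the value at $s=1$ are both zero.

The Thompson curve is the case $\alpha_h^2=2$. A single learner with both data sets has the solo benchmark with $c_i+d_i$ in place of $c_i$. Finally, the horizon-tuned curve is constant on $(0,1]$, so its infimum is attained at $s=0$ or $s=1$. $\square$

The two UCB humans have the same data and, to leading order, the same solo regret. Yet they can differ greatly as partners. The first starts exploring arm $i$ only near round $T^{s_0}$, and her wait reveals the strength of her data. The second explores at once.

### 5.2 Comparison with top-$k$ menus

The protocol of [IPYC] cannot add up the two members' evidence about an arm (proof in the Appendix).

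**Lemma 4.** *Suppose the algorithm shows its top $k$ arms by UCB score, using its private samples and a coefficient $\alpha_a\ge\sqrt2$. The size $k$ may vary with time. With a UCB human who has $\alpha_h\ge\sqrt2$, for every $i\ne0$ and $\epsilon>0$, w.h.p.*

$$n_{i,T}\ge\big(\min(\varphi_i^H(1),\varphi_i^A(1))-\epsilon\big)L.$$

The table collects our results for $\alpha_h=\sqrt2$ and $p=1$.

| Decision maker | Pulls of arm $i$, divided by $\ln T$ |
|---|---|
| Any of the three humans alone | $(2/\Delta_i^2-d_i)_+$ |
| Optimal algorithm alone | $(2/\Delta_i^2-c_i)_+$ |
| Top-$k$ UCB with the UCB human | at least $(2/\Delta_i^2-\max(c_i,d_i))_+$ |
| Optimal safe algorithm with the horizon-tuned human | $(2/\Delta_i^2-\max(c_i,d_i))_+$ |
| Algorithm 1 with the UCB or Thompson human | $(2/\Delta_i^2-c_i-d_i)_+$ |
| Optimal learner with both data sets | $(2/\Delta_i^2-c_i-d_i)_+$ |

Maya's situation corresponds to two arms with $c_1=d_1=1/\Delta_1^2$. Each member alone, and every top-$k$ UCB team, has regret at least $(1-o(1))\ln T/\Delta_1$. Algorithm 1 has regret $o(\ln T)$.

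## 6 Conclusion and future directions

We have found the optimal asymptotic regret of a safe algorithm working with a regular human. For the UCB humans of Section 5 with no private data, the formula allows no complementarity, in line with the experiments of [IPYC]. With private data, menus of two arms can be as effective as sharing everything.

The results concern the leading term at a known horizon, and we have not tuned the lower-order terms or run experiments. The lower bound uses the algorithm's ignorance of the human's rule, so an algorithm that knew her rule exactly might sometimes do better. Our formula also does not cover menus of a fixed size, overlapping private data, or humans with polynomial regret, including myopic ones. Finding its analogue in those settings is a natural next step.

## References

[IPYC] "I pick you choose": Joint human-algorithm decision making in multi-armed bandits. Manuscript.

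S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.

N. Ananthakrishnan, M. Bedaywi, M. Jordan, S. Russell, and N. Haghtalab. Provably optimal learning algorithms for assistance games. arXiv:2607.08012, 2026.

J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.

G. Bansal et al. Does the whole exceed its parts? The effect of AI explanations on complementary team performance. *CHI*, 2021.

S. Bordt and U. von Luxburg. A bandit model for human-machine decision making with private information and opacity. *AISTATS*, 2022.

L. Chan, D. Hadfield-Menell, S. Srinivasa, and A. Dragan. The assistive multi-armed bandit. *HRI*, 2019.

W. C. Cheung and L. Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. *ICML*, 2024.

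K. Donahue, S. Gollapudi, and K. Kollias. When are two lists better than one? Benefits and harms in joint decision-making. *AAAI*, 2024.

K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*, 2023.

L. Fan and P. Glynn. The fragility of optimized bandit algorithms. arXiv preprint, 2021.

F. Gul and R. Lundholm. Endogenous timing and the clustering of agents' decisions. *Journal of Political Economy*, 1995.

W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar, and A. Pananjady. Learning from an exploring demonstrator: Optimal reward estimation for bandits. *AISTATS*, 2022.

C. Jung, S. Kannan, and N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. *SODA*, 2020.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

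T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

M. Petriconi, N. Menet, and C. Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.

S. W. Roberts. A comparison of some control chart procedures. *Technometrics*, 1966.

A. N. Shiryaev. On optimum methods in quickest detection problems. *Theory of Probability and Its Applications*, 1963.

P. Shivaswamy and T. Joachims. Multi-armed bandit problems with history. *AISTATS*, 2012.

E. Straitouri, S. Tsirtsis, A. Artola Velasco, and M. Gomez-Rodriguez. Narrowing action choices with AI improves human sequential decisions. arXiv:2510.16097, 2025.

## A Supplementary proofs

### Proof of Lemma 1

Call the given human rule $H$. Let $\mu'$ be $\mu$ with $\mu_i$ raised to $\mu_0+\delta$, so that arm $i$ is best. We build a human $H'$ who almost always knows this, but occasionally imitates $H$.

At the start, $H'$ tosses a coin that lands heads with probability $q=T^{-K}L^{-2}$.

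- On tails, she picks $i$ whenever it is offered, and the lowest-numbered offered arm otherwise.
- On heads, she follows $H$, with its internal randomness distributed as on $\mu$. The first time $H$ would make a refusal of $i$ with $D_{i,t}^p\Lambda_t>T^K$, she instead switches permanently to the tails behavior.

Consider any menu policy on $\mu'$, and condition on heads. Then $1/\Lambda_t$ is a nonnegative martingale starting at 1. An $r$-th refusal of $i$ requires it to reach $r^pT^{-K}$. By the maximal inequality, this has probability at most $T^Kr^{-p}$. So $P_{\mu',H'}(D_{i,T}\ge r)\le L^{-2}r^{-p}$, and

$$\mathbb E_{\mu',H'}[D_{i,T}^p]\le L^{-2}\sum_{r=1}^T\frac{pr^{p-1}}{r^p}\le\frac{p(1+L)}{L^2}\to0.$$

Thus $H'$ is $p$-competent on $\mu'$. She is even $p$-regular, with zero curves.

Let $F$ be the event in the lemma. After heads, the rules $H$ and $H'$ agree on every history with $Z\le T^K$. Changing the reward distribution while holding the rule $H$ fixed gives

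$$P_{\mu',H'}(F)\ge q\,P_{\mu',H}(F)=q\,\mathbb E_{\mu,H}[\Gamma\Lambda_T\mathbf 1_F]\ge T^{-1+\epsilon}L^{-2}P_{\mu,H}(F).$$

On $F$, at least $T/2$ pulls have gap at least $\delta$ under $\mu'$. Safety therefore gives $P_{\mu',H'}(F)\le T^{-1+o(1)}$. Hence $P_{\mu,H}(F)\le T^{-\epsilon+o(1)}\to0$. $\square$

### Proof of Lemma 2

The probability that $\mu_\ell<z$ and Phase 2 nevertheless passes is at most $e^{-M\eta^2/2}\le e^{-L^{7/4}/2}$. Since $\mu_0\ge\mu_\ell$, it remains to bound $P(Q\cap F)$, where $F$ is the event that Phase 3 starts with $\ell\ne0$ and $\mu_0\ge z$.

On $F$, the function $g_0$ is decreasing, because $\tilde\mu_0<z$. The family is stochastically increasing in its mean, so

$$\mathbb E_{X\sim f_{\mu_0}}[g_0(X)]\le\mathbb E_{X\sim f_z}[g_0(X)]=1.\tag{4}$$

Consider the modified algorithm that never retires arm 0. It agrees with Algorithm 1 until that retirement, and the rest of the proof concerns its run. Its public history is independent of the private samples of arm 0. By (4), on $F$ the conditional mean of $E_0$ given the entire public history is at most 1.

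Condition on $F$, on the history up to Phase 3, and on the private samples. Freeze $W_0$ when Phase 3 ends. A refusal of arm 0 increases $W_0$ and $D_{0,t}^p$ equally. By (4), a pull of arm 0 does not increase $W_0$ in conditional mean. So $W_0-D_{0,t}^p$ is a supermartingale starting at 1.

Let $\tau$ be the first round of Phase 3 with $E_0W_0\ge\Theta$, or $T$ if there is none. Optional stopping gives

$$\Theta\,P(Q\cap F)\le\mathbb E[\mathbf 1_FE_0W_0(\tau)]\le\mathbb E[\mathbf 1_FE_0(1+D_{0,T}^p)]\le1+B_T.$$

The last step conditions on the public history, and uses the fact that the modified algorithm is a menu policy. $\square$

### Proof of Lemma 3

For each arm $j$, list her private samples followed by the public rewards as one i.i.d. sequence. Let $\bar X_{j,m}$ be the mean of its first $m$ terms. Take $0<\delta<\min_i\Delta_i/3$. Let $V_j$ be the last $m$ with $|\bar X_{j,m}-\mu_j|>\delta$, or 0 if there is none. Its law does not depend on $T$ and has exponential tails.

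**UCB.** Write $\alpha=\alpha_h$. For $x>0$, a score of at least $\mu_j+\delta+x$ in a round $t\le T^s$ requires $m_j\le\max(V_j,\alpha^2sL/x^2)$. The count $m_j$ starts at $\lfloor d_jL\rfloor$ and rises with each pull. This gives two facts under any menu policy.

**(a)** The number of rounds $t\le T^s$ in which arm $i\ne0$ is pulled with score at least $\mu_0-\delta$ is at most

$$V_i+3+\Big(\frac{\alpha^2s}{(\Delta_i-2\delta)^2}-d_i\Big)_+L.$$

**(b)** W.h.p., the pulled arm has score at least $\mu_0+2\delta$ in only $O(L)$ rounds.

Let $U$ be the last $t$ such that $\bar X_{0,m}+\alpha\sqrt{\ln t/m}<\mu_0-\delta$ for some $m\ge1$, or 0 if there is none. The condition is monotone in $t$, so

$$P(U\ge t)\le\sum_{m\ge1}e^{-(\delta\sqrt m+\alpha\sqrt{\ln t})^2/2}\le\frac2{\delta^2}\,t^{-\alpha^2/2}e^{-\delta\alpha\sqrt{\ln t}}.$$

Since $\alpha^2\ge2p$, we get $\mathbb E[U^p]<\infty$. Every refusal of arm 0 after round $U$ is a pull of the kind counted in (a). This proves (C1), and taking $\delta$ small proves (C2).

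For (C3), we may assume $\varphi_i^H(s)>\epsilon$. Put $b=\alpha^2s/\Delta_i^2-\epsilon>0$. While $n_{i,t}<(\varphi_i^H(s)-\epsilon)L$, we have $m_i\le bL$. Choose $s'\in(0,s)$ and small $\epsilon',\delta>0$ with

$$(\alpha\sqrt{s'}-\epsilon')/\sqrt b\ge\Delta_i+2\delta.$$

By a union bound, w.h.p. $\bar X_{i,m}\ge\mu_i-\epsilon'\sqrt{L/m}$ for all $1\le m\le bL$. This gives a third fact.

**(c)** W.h.p., $\bar X_{i,m}+\alpha\sqrt{s'L/m}\ge\mu_0+2\delta$ for all $1\le m\le bL$.

After round $T^{s'}$, each refusal counted in (C3) is therefore one of the rounds in (b). So w.h.p. there are at most $T^{s'}+O(L)\le T^s/2$ such refusals.

**Horizon-tuned UCB.** The bound on $U$ still applies, since the scores are only larger. Facts (a) and (c) are used with $s=1$, and (c) now bounds her score from the first round on. The same argument gives the constant curve.

**Thompson sampling.** For any $\alpha>\sqrt2$, the expected number of pairs $(j,t)$ with $\xi_{j,t}>\alpha\sqrt{\ln t}$ is at most $N\sum_tt^{-\alpha^2/2}<\infty$. Elsewhere her score is at most the UCB score. So (b) holds, and (a) holds up to a term of bounded mean.

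Each remaining refusal of arm 0 occurs in a round when all offered scores are below $\mu_0-\delta$. Consider a round in which $m_0=m\ge1$, arm 0 is offered, and all other offered scores are below $\mu_0-\delta$. Arm 0 reaches that level, and is pulled, with conditional probability $\Phi(Y_m)$, where

$$Y_m=\sqrt m\,(\bar X_{0,m}-\mu_0+\delta)\sim\mathcal N(a,1),\qquad a=\delta\sqrt m.$$

A pull increases $m_0$. By the geometric waiting time, the expected number of remaining refusals is at most $\sum_m\mathbb E[1/\Phi(Y_m)-1]$.

The event $Y_m\ge0$ contributes at most $2\,\mathbb E[\Phi(-Y_m)]=2\Phi(-a/\sqrt2)\le e^{-a^2/4}$. For $x\ge0$ we have $\Phi(-x)\ge\Phi'(x)/(1+x)$, so the event $Y_m<0$ contributes at most

$$\int_0^\infty(1+x)e^{-a^2/2-ax}\,dx=e^{-a^2/2}(a^{-1}+a^{-2}).$$

Both bounds are summable over $m$. This proves (C1) with $p=1$. Letting $\alpha\downarrow\sqrt2$ and $\delta\downarrow0$ proves (C2).

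For (C3), use (c) with $\alpha=\sqrt2$. At successive offers of arm $i$, the events $\xi_{i,t}\ge\sqrt{2s'L}$ are independent, each with probability $T^{-s'-o(1)}$. W.h.p. at least $L^2$ of them occur in the first $\lfloor T^s/2\rfloor$ offers, if that many offers are made. If the event in (C3) fails, all of these offers are made with $m_i\le bL$. By (c), the pulled arm then scores at least $\mu_0+2\delta$ in at least $L^2$ rounds, which contradicts (b). $\square$

### Proof of Lemma 4

Facts (b) and (c) also apply to the algorithm's UCB score, and $(\alpha_a^2/\Delta_i^2-c_i)_+\ge\varphi_i^A(1)$. Assume the events in (b) and (c), with $s=1$, for both scores, and suppose the claimed inequality fails.

By (c), there are $s'<1$ and $\delta>0$ such that both scores of arm $i$ are at least $\mu_0+2\delta$ from round $T^{s'}$ on. If $i$ is shown, the pulled arm has at least its human score. If $i$ is not shown, the pulled arm has at least its algorithm score. By (b) there are only $O(L)$ rounds of either kind, whereas about $T-T^{s'}$ rounds remain. This is a contradiction for large $T$. $\square$
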